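\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\scrA}{\mathscr{A}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AML}{\widehat A_{\mathrm{ML}}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A Minimax Analysis of Linear Auto-Regressive Learning\\ Without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

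\begin{document}
\maketitle

\begin{abstract}
We show that every Gaussian linear auto-regressive model in dimension $d$ can be learned from one trajectory of length $n\gtrsim d$. The guarantee is information-theoretic, covers infinite hypothesis classes, and places no condition on the eigenvalues or the Jordan structure. In particular, it covers the explosive systems on which maximum likelihood is inconsistent. A matching lower bound shows that, for $d\geq 4$, the minimax squared operator-norm error over matrices of norm at most $R$ is of order $\min\{R^2,(1+R^2)^2d/n\}$. We also correct and extend a bound of Ziemann (2024) for the maximum likelihood estimator.
\end{abstract}

\section{Introduction}

A basic question in system identification and time series analysis is how well a matrix $A_\star\in\R^{d\times d}$ can be recovered from a single trajectory
\begin{equation}\label{eq:model}
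Z_t=A_\star Z_{t-1}+W_t,\qquad t=1,\dots,n,\qquad Z_0=0,\qquad W_{1:n}\sim N(0,I).
\end{equation}
Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\rho$ for the spectral radius, and
\[
\Gamma_k=\sum_{j=0}^{k-1}A_\star^j(A_\star^j)^\T,\qquad \bar\Gamma_k=\frac1k\sum_{t=1}^k\Gamma_t,\qquad \|\Delta\|_\Gamma^2=\tr(\Delta\Gamma\Delta^\T).
\]
The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

Finite-sample guarantees for least squares all restrict the spectrum of $A_\star$. The sharpest single-trajectory bounds require $\rho(A_\star)<1$ and a burn-in time that depends on the decay of $A_\star^t$ \citep{jedra2020,zhou2026}. Those for $\rho(A_\star)\leq1$ involve terms such as $\log\det\Gamma_n$, which can be of order $d^2\log n$ even if $\|A_\star\|\leq2$ \citep{simchowitz2018,sarkar2019}. Explosive systems are covered only when they are \emph{regular}, meaning that each eigenvalue outside the unit circle has geometric multiplicity one \citep{faradonbeh2018,sarkar2019}. Without regularity least squares is inconsistent, for instance at $A_\star=1.1I_2$ \citep{nielsen2008,phillips2013,sarkar2019}. Instrumental variables give asymptotic guarantees for common explosive roots \citep{phillips2013} and for a scalar root of arbitrary size \citep{magdalinos2025}.

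For \emph{finite} hypothesis classes, \citet{ziemann2024} and \citet{chatzikiriakos2024} analyze the maximum likelihood estimator (MLE) with no stability assumption. The latter authors ask whether it is the estimator or the finiteness of the class that makes this possible. Theorem~1.1 of \citet{ziemann2024} asserts the mutual information bound
\begin{equation}\label{eq:old}
\E\|\AML-A_\star\|^2_{\bar\Gamma_n}\leq 2\times10^4\,\frac{I(\AML\parallel Z_{1:n})}{n},
\end{equation}
and that paper reaches parametric classes only for sufficiently stable $A_\star$. (As stated, \eqref{eq:old} needs a correction, which we give in Theorem~\ref{thm:mle}.)

Our main result is a bound of this type that needs neither finiteness nor stability. We regress every other state on \emph{both} of its neighbors. This device goes back to \citet{ogawara1951}; it underlies the coding method of \citet{besag1974}, and \citet{dufour2000} use it to construct exact tests for nonstationary auto-regressions. We show that it leads to a minimax optimal estimator of a general matrix.

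\begin{theorem}\label{thm:main}
Let $A_\star\in\R^{d\times d}$ be arbitrary, put $\kappa=1+\|A_\star\|^2$, and let $n\geq Cd$. Let $\widehat A$ be the two-sided estimator (defined in Section~\ref{sec:twosided}) over a closed class $\scrA\subseteq\R^{d\times d}$ containing $A_\star$. For every statistic $\bar A$ with $\|\bar A-\widehat A\|_F\leq n^{-2}$,
\begin{equation}\label{eq:main}
\E\|\widehat A-A_\star\|_F^2\leq C\kappa^2\,\frac{\min\{1+I(\bar A\parallel Z_{1:n}),\ \dim\scrA\}}{n},
\end{equation}
where $\dim\scrA$ is the dimension of the affine hull of $\scrA$. If $\scrA=\R^{d\times d}$, then $\E\|\widehat A-A_\star\|^2\leq C\kappa^2d/n$. In that case, for $\delta\in(0,1)$ and $n\geq C(d+\log(1/\delta))$, we also have with probability at least $1-\delta$ that
\begin{equation}\label{eq:mainop}
\|\widehat A-A_\star\|\leq C\kappa\sqrt{\frac{d+\log(1/\delta)}{n}}.
\end{equation}
\end{theorem}

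Four comments are in order. 1) To our knowledge, this is the first finite-sample guarantee that covers all of $\R^{d\times d}$ from one trajectory. The estimator has no tuning parameters and, for $\scrA=\R^{d\times d}$, a closed form. 2) Taking $\bar A=\widehat A$ bounds the information by $\log|\scrA|$ for a finite class. Rounding $\widehat A$ bounds it by the metric entropy of $\scrA$ at scale $n^{-2}$, however explosive the system is. For example, $s$-sparse matrices with entries in $[-1,1]$ are learned at the rate $\kappa^2s\log(n)/n$. 3) The proof uses that the noise is Gaussian with known covariance. 4) On particular systems, such as regular purely explosive ones, least squares converges faster than $n^{-1/2}$, and Theorem~\ref{thm:main} does not recover these rates. In the worst case, however, it cannot be improved.

\begin{theorem}\label{thm:lower}
Let $d\geq4$, $n\geq1$ and $r>0$. For every estimator $\widetilde A$ there is a symmetric orthogonal matrix $U$ such that, when $A_\star=rU$,
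\begin{equation}\label{eq:lower}
\E\|\widetilde A-A_\star\|_F^2\geq c\,d\min\left\{r^2,\ |r^4-1|\frac dn\right\}.
\end{equation}
Consequently, for every $R>0$ and up to universal constants,
\begin{equation}\label{eq:minimax}
\inf_{\widetilde A}\sup_{\|A_\star\|\leq R}\E\|\widetilde A-A_\star\|^2\ \asymp\ \inf_{\widetilde A}\sup_{\|A_\star\|\leq R}\frac{\E\|\widetilde A-A_\star\|_F^2}{d}\ \asymp\ \min\left\{R^2,\ (1+R^2)^2\frac dn\right\}.
\end{equation}
\end{theorem}

\citet{simchowitz2018} found that estimation becomes easier as a system approaches instability. By \eqref{eq:minimax}, strong instability makes it harder in the worst case, by a factor of $R^4$.

Theorem~\ref{thm:main} departs from \eqref{eq:old} in both the estimator and the norm, and both changes are necessary. The MLE over $\R^{d\times d}$ is least squares, which is inconsistent. Moreover, $A_\star=rU$ has $\bar\Gamma_n\succeq r^{2(n-1)}I/n$. So for $d\geq4$ and any $R>1$, \eqref{eq:lower} shows that the worst-case $\bar\Gamma_n$-weighted risk of \emph{every} estimator over $\{\|A_\star\|\leq R\}$ grows exponentially in $n$.

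In fact, \eqref{eq:old} fails, with any constant, already for $d=1$ and two hypotheses; see Section~\ref{sec:mle}. Our last result gives Gramian-weighted bounds that the MLE does satisfy.

\begin{theorem}\label{thm:mle}
Let $\AML$ be an MLE over a class $\scrA\subseteq\R^{d\times d}$ containing $A_\star$. Fix $1\leq k<n$ and put $q=\lfloor(n-1)/k\rfloor$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $A_\star$, $\ \E\log\big(1+\frac k4\|\AML-A_\star\|^2_{\bar\Gamma_k}\big)\leq 4I(\AML\parallel Z_{1:n})/q$.
\item For every $A_\star$, if $q\geq4\max\{1,\log|\scrA|\}$, then $\E\|\AML-A_\star\|^2_{\bar\Gamma_k}\leq35\log|\scrA|/n$.
\item If $\rho(A_\star)\leq1$ and $n\geq Cd^2$, then $\E\|\AML-A_\star\|^2_{\bar\Gamma_n}\leq(2d)^{Cd}/n$, whatever the class $\scrA$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) combine the strategy of \citet{ziemann2024}, which builds on \citet{zhang2006}, with blocking as in \citet{simchowitz2018} and \citet{chatzikiriakos2024}. Part (iii) gives the rate $1/n$ for the left side of \eqref{eq:old}, uniformly over all classes and all non-explosive systems. Its point is this uniformity: \citet{tu2024} obtain much better dependence on $d$ under further assumptions on $A_\star$.

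\section{Information-Theoretic and Gaussian Preliminaries}

We write $\KL$ for relative entropy, $I(U\parallel Z)=\KL(\sfP_{U,Z}\parallel\sfP_U\otimes\sfP_Z)$ for mutual information, and $\langle M,M'\rangle=\tr(M^\T M')$. The first lemma is the variational formula for $\KL$, applied to a joint law and the product of its marginals as in \citet{xu2017}.

\begin{lemma}[\citealp{donsker1975}]\label{lem:dv}
Let $(U,Z)$ be a random pair and let $f$ be measurable. Suppose that $f(U,Z)$ is bounded below and that $\E e^{f(u,Z)}\leq1$ for each fixed $u$. Then $\E f(U,Z)\leq I(U\parallel Z)$.
\end{lemma}

It implies a known form of Fano's inequality \citep[cf.][]{duchi2013}.

\begin{lemma}\label{lem:fano}
Let $\Theta$ be a random matrix that falls in any given closed Frobenius ball of radius $s$ with probability at most $e^{-\beta}$, where $\beta>0$. Given $\Theta$, let $Y\sim\sfQ_\Theta$. For every estimator $\widehat\Theta(Y)$ and every fixed law $\sfQ$,
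\[
\beta\,\Prob(\|\widehat\Theta-\Theta\|_F\leq s)\leq\E\,\KL(\sfQ_\Theta\parallel\sfQ)+\log2.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dv} to $(Y,\Theta)$ with $f(y,\theta)=\beta\one\{\|\widehat\Theta(y)-\theta\|_F\leq s\}-\log2$, and use that $I(Y\parallel\Theta)\leq\E\,\KL(\sfQ_\Theta\parallel\sfQ)$.
\end{proof}

A Gaussian vector $Y$ with covariance $\Lambda$ and any mean satisfies, for $\lambda\geq0$,
\begin{equation}\label{eq:laplace}
\E e^{-\lambda\|Y\|^2}\leq\det(I+2\lambda\Lambda)^{-1/2}\leq(1+2\lambda\tr\Lambda)^{-1/2}.
\end{equation}
Let $G$ be a $\nu\times p$ standard Gaussian matrix with $\nu\geq p$. Then $\E\|G\|\leq\sqrt\nu+\sqrt p$, and for $x\geq0$, with probability at least $1-2e^{-x}$, all singular values of $G$ satisfy
\begin{equation}\label{eq:sv}
|\sigma_i(G)-\sqrt\nu|\leq\sqrt p+\sqrt{2x}
\end{equation}
\citep[Theorem 5.32 and Corollary 5.35]{vershynin2012}. We denote the law of $G^\T G/\nu$ by $\calW(\nu,p)$.

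\begin{lemma}\label{lem:wishart}
Let $\Omega\sim\calW(\nu,p)$ with $\nu\geq200p$. Then:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\Prob(\|\Omega-I\|>1/2)\leq2e^{-\nu/200}$ and $\E\|\Omega-I\|^8\leq C(p/\nu)^4$;
\item $\E\|\Omega^{-1}\|^8\leq C$;
\item $\Prob\big(|\langle\Omega-I,M\rangle|>s,\ \|\Omega-I\|\leq1/2\big)\leq2e^{-c\nu s^2}$ for all $s>0$ and all fixed $M$ with $\|M\|_F\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the event \eqref{eq:sv} we have $\|\Omega-I\|\leq2\tau+\tau^2$ with $\tau=(\sqrt p+\sqrt{2x})/\sqrt\nu$. Taking $x=\nu/200$ gives the first claim in (a), and integrating the tail gives the second.

Each diagonal entry of $\Omega^{-1}$ has the law of $\nu/\chi^2_{\nu-p+1}$, whose 16th moment is $\prod_{i=1}^{16}\nu/(\nu-p+1-2i)\leq2^{16}$. Hence $\E\|\Omega^{-1}\|^{16}\leq\E(\tr\Omega^{-1})^{16}\leq(2p)^{16}$. By (a) and Cauchy--Schwarz, $\E\|\Omega^{-1}\|^8\leq2^8+(2p)^8\sqrt2e^{-\nu/400}\leq C$.

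For (c), symmetrization and rotation invariance let us assume that $M$ is diagonal, with entries $\mu_i$ satisfying $\sum_i\mu_i^2\leq1$. Then $\langle\Omega-I,M\rangle=\sum_i\mu_i(\Omega_{ii}-1)$. When $\|\Omega-I\|\leq1/2$, the terms with $|\mu_i|>1/s$ contribute at most $\frac12\sum_is\mu_i^2\leq s/2$ in absolute value. The remaining terms form a sum of independent centered $\chi_1^2$ variables whose weights $w$ satisfy $\|w\|_2^2\leq1/\nu$ and $\|w\|_\infty\leq1/(s\nu)$. By Bernstein's inequality \citep[Proposition 5.16]{vershynin2012}, this sum exceeds $s/2$ in absolute value with probability at most $2\exp(-c\min\{s^2/\|w\|_2^2,\,s/\|w\|_\infty\})\leq2e^{-c\nu s^2}$.
\end{proof}

\section{Learning by Two-Sided Regression}\label{sec:twosided}

Let $m=\lfloor n/2\rfloor$ and $\nu=m-2d$. Let $Y\in\R^{m\times d}$ and $X\in\R^{m\times2d}$ have $j$th rows $Z_{2j-1}^\T$ and $(Z_{2j-2}^\T,Z_{2j}^\T)$, respectively. Regress $Y$ on $X$, and keep the first $d\times d$ block of coefficients and the residual covariance:
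\[
\widehat B=Y^\T X(X^\T X)^{-1}\begin{bmatrix}I\\0\end{bmatrix},\qquad
\widehat S=\frac1\nu Y^\T\big(I-X(X^\T X)^{-1}X^\T\big)Y.
\]
The \emph{two-sided estimator} over $\scrA$ is any measurable choice of
\begin{equation}\label{eq:estimator}
\widehat A\in\operatorname*{arg\,min}_{A\in\scrA}\ \big\{\tr(A^\T\widehat SA)-2\tr(A^\T\widehat B)\big\}.
\end{equation}
For $\scrA=\R^{d\times d}$ this is $\widehat A=\widehat S^{-1}\widehat B$. The lemmas below show that $X^\T X$ and $\widehat S$ are almost surely positive definite when $n\geq Cd$, so that $\widehat A$ exists.

The first lemma is the vector form of the classical conditioning argument \citep{ogawara1951,dufour2000}. Throughout, $S=(I+A_\star^\T A_\star)^{-1}$, so that $\kappa^{-1}I\preceq S\preceq I$.

\begin{lemma}\label{lem:bridge}
For any $m\geq1$, conditionally on $Z_2,Z_4,\dots,Z_{2m}$, the states $Z_1,Z_3,\dots,Z_{2m-1}$ are independent, and
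\[
Z_{2j-1}\sim N\big(SA_\star Z_{2j-2}+SA_\star^\T Z_{2j},\ S\big).
\]
\end{lemma}

\begin{proof}
The density of $Z_{1:2m}$ is proportional to
\[
\prod_{j=1}^m\exp\Big(-\tfrac12\|z_{2j-1}-A_\star z_{2j-2}\|^2-\tfrac12\|z_{2j}-A_\star z_{2j-1}\|^2\Big).
\]
The variable $y=z_{2j-1}$ appears only in the $j$th factor. As a function of $y$, this factor is proportional to $\exp\big(-\frac12y^\T S^{-1}y+y^\T(A_\star z_{2j-2}+A_\star^\T z_{2j})\big)$.
\end{proof}

Next we bound the design from below. The covariance of the trajectory may be exponentially large, but its inverse is always bounded, and this is all we need.

\begin{lemma}\label{lem:design}
Let $\xi_t=A\xi_{t-1}+W_t$, with $\xi_0$ fixed and $W_t$ independent standard Gaussian vectors. Let $M$ be an $\ell\times p$ matrix, $\ell\geq2p$, whose entries are distinct coordinates of $(\xi_1,\dots,\xi_n)$. Then, on a possibly enlarged probability space, there is $\Omega\sim\calW(\ell-p,p)$ such that
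\[
M^\T M\succeq\frac{\ell-p}{2(1+\|A\|^2)}\,\Omega.
\]
\end{lemma}

\begin{proof}
The inverse covariance of $\xi_{1:n}$ is $L^\T L$, where $L$ is block bidiagonal with $I$ on the diagonal and $-A$ below it. Since $\|L\|^2\leq(1+\|A\|)^2\leq2(1+\|A\|^2)=:\sigma^{-2}$, the entries of $M$ have joint covariance at least $\sigma^2I$. We may therefore write $M=M_0+\sigma G$, with $G$ standard Gaussian and independent of $M_0$. Choose $O\in\R^{\ell\times(\ell-p)}$, measurably in $M_0$, with orthonormal columns and $O^\T M_0=0$. Then $O^\T G$ is standard Gaussian, and $M^\T M\succeq M^\T OO^\T M=\sigma^2(O^\T G)^\T(O^\T G)$.
\end{proof}

Together, these lemmas control the curvature and the gradient at $A_\star$ of the objective in \eqref{eq:estimator}.

\begin{lemma}\label{lem:noise}
Let $n\geq2000d$, and put $\Omega=S^{-1/2}\widehat SS^{-1/2}$ and $\Xi=S^{-1/2}(\widehat B-\widehat SA_\star)$. Then $\Omega\sim\calW(\nu,d)$ and $\E\|\Xi\|^8\leq C(\kappa d/n)^4$. Moreover, there is an event $\calE$, determined by $Z_{1:n}$, such that $\Prob(\calE^c)\leq4e^{-cn}$, $\Omega\succeq I/2$ on $\calE$, and
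\begin{align}
\E\exp\big(cn\kappa^{-1}\langle\Xi,U\rangle^2\one_\calE\big)&\leq2&&\text{for each fixed $U$ with }\|U\|_F\leq1,\label{eq:subg}\\
\Prob\big(\calE,\ \|\Xi\|>C\sqrt{\kappa(d+x)/n}\big)&\leq4e^{-x}&&\text{for }0\leq x\leq n.\label{eq:optail}
\end{align}
\end{lemma}

\begin{proof}
The even rows of $X$ are $(Z_2^\T,Z_4^\T),(Z_6^\T,Z_8^\T),\dots$, and they share no coordinates. There are $\ell=\lfloor n/4\rfloor$ of them, and $\nu\geq\ell-2d\geq n/5\geq400d$. Lemma~\ref{lem:design} gives $X^\T X\succeq n\Omega'/(10\kappa)$ with $\Omega'\sim\calW(\ell-2d,2d)$. Let $H$ be the upper left $d\times d$ block of $(X^\T X)^{-1}$. By Lemma~\ref{lem:wishart}(a) and (b),
\begin{equation}\label{eq:H}
\Prob(\|H\|>20\kappa/n)\leq2e^{-cn},\qquad\E\|H\|^4\leq C(\kappa/n)^4.
\end{equation}

By Lemma~\ref{lem:bridge}, $Y=X[\,SA_\star\ \ SA_\star^\T\,]^\T+G_0S^{1/2}$, where $G_0\in\R^{m\times d}$ is standard Gaussian and independent of $X$. The first $d$ columns of $X(X^\T X)^{-1}$ have Gram matrix $H$. They can thus be written as $OH^{1/2}$, where $O$ has orthonormal columns lying in the range of $X$. Put $G=G_0^\T O$, and let $\Pi$ project onto the orthogonal complement of that range. Then
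\[
\widehat B=SA_\star+S^{1/2}GH^{1/2},\qquad\Omega=G_0^\T\Pi G_0/\nu.
\]
Given $X$, the matrix $G$ is a $d\times d$ standard Gaussian matrix, and $\Omega\sim\calW(\nu,d)$ because $\Pi$ has rank $\nu$. In particular, both are independent of $H$. We arrive at the identity
\begin{equation}\label{eq:Xi}
\Xi=GH^{1/2}-(\Omega-I)S^{1/2}A_\star,\qquad\text{where }\|S^{1/2}A_\star\|\leq\sqrt\kappa.
\end{equation}

Let $\calE=\{\|\Omega-I\|\leq1/2,\ \|H\|\leq20\kappa/n\}$. The bound on $\Prob(\calE^c)$ follows from \eqref{eq:H} and Lemma~\ref{lem:wishart}(a). By \eqref{eq:Xi}, $\|\Xi\|\leq\|G\|\|H\|^{1/2}+\sqrt\kappa\|\Omega-I\|$. The moment bound now follows from $\E\|G\|^8\leq Cd^4$, \eqref{eq:H} and Lemma~\ref{lem:wishart}(a). Applying \eqref{eq:sv} to $G$ and to $\Omega$ gives \eqref{eq:optail}.

Finally, $\langle\Xi,U\rangle=\langle G,UH^{1/2}\rangle-\langle\Omega-I,UA_\star^\T S^{1/2}\rangle$. Given $H$, the first term is a centered Gaussian with variance at most $\|H\|$. Lemma~\ref{lem:wishart}(c) applies to the second, since $\|UA_\star^\T S^{1/2}\|_F\leq\sqrt\kappa$. Hence $\Prob(\calE,\ |\langle\Xi,U\rangle|>s)\leq4e^{-cns^2/\kappa}$ for all $s>0$. Integrating this tail gives \eqref{eq:subg} with a smaller $c$.
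\end{proof}

\section{Proof of the Main Result}

Put $D=S^{1/2}(\widehat A-A_\star)$, so that $\|\widehat A-A_\star\|_F^2\leq\kappa\|D\|_F^2$. The objective in \eqref{eq:estimator} is no larger at $\widehat A$ than at $A_\star$. Expanding it gives
\begin{equation}\label{eq:basic}
\tr(D^\T\Omega D)\leq2\langle\Xi,D\rangle.
\end{equation}
In particular $\|D\|_F\leq2\sqrt d\,\|\Omega^{-1}\|\|\Xi\|$. By H\"older's inequality and Lemmas~\ref{lem:wishart}(b) and~\ref{lem:noise},
\begin{equation}\label{eq:bad}
\E\|D\|_F^2\one_{\calE^c}\leq4d\,(\E\|\Omega^{-1}\|^8)^{1/4}(\E\|\Xi\|^8)^{1/4}\,\Prob(\calE^c)^{1/2}\leq\frac{C\kappa d^2e^{-cn}}{n}\leq\frac{C\kappa}n.
\end{equation}
On $\calE$, \eqref{eq:basic} gives $\|D\|_F^2\leq4\langle\Xi,D\rangle$. We bound the right side in two ways.

For the information bound, let $\bar D=S^{1/2}(\bar A-A_\star)$ and $\bar U=\bar D/\|\bar D\|_F$, with $\bar U=0$ if $\bar D=0$. Since $\|D-\bar D\|_F\leq n^{-2}$,
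\[
\langle\Xi,D\rangle\leq|\langle\Xi,\bar U\rangle|\,\|\bar D\|_F+n^{-2}\|\Xi\|_F\leq|\langle\Xi,\bar U\rangle|\,\|D\|_F+2n^{-2}\|\Xi\|_F.
\]
Using $4xy\leq8x^2+y^2/2$, we obtain $\|D\|_F^2\leq16\langle\Xi,\bar U\rangle^2+16n^{-2}\|\Xi\|_F$ on $\calE$. The matrix $\bar U$ is a function of $\bar A$, so Lemma~\ref{lem:dv} and \eqref{eq:subg} give
\[
cn\kappa^{-1}\,\E\langle\Xi,\bar U\rangle^2\one_\calE\leq I(\bar A\parallel Z_{1:n})+\log2.
\]
Also $n^{-2}\E\|\Xi\|_F\leq Cn^{-2}d\sqrt{\kappa/n}\leq C\kappa/n$. Therefore
\begin{equation}\label{eq:goodinfo}
\E\|D\|_F^2\one_\calE\leq C\kappa\big(1+I(\bar A\parallel Z_{1:n})\big)/n.
\end{equation}

For the dimension bound, we may assume $p=\dim\scrA\geq1$, as otherwise $\widehat A=A_\star$. The matrix $D$ lies in the fixed space $S^{1/2}\operatorname{span}(\scrA-A_\star)$. If $U_1,\dots,U_p$ is an orthonormal basis of this space, then \eqref{eq:subg} gives
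\begin{equation}\label{eq:gooddim}
\E\|D\|_F^2\one_\calE\leq16\sum_{i=1}^p\E\langle\Xi,U_i\rangle^2\one_\calE\leq C\kappa p/n.
\end{equation}
Together, \eqref{eq:bad}, \eqref{eq:goodinfo} and \eqref{eq:gooddim} prove \eqref{eq:main}.

If $\scrA=\R^{d\times d}$, then $\widehat A-A_\star=S^{-1/2}\Omega^{-1}\Xi$, so $\|\widehat A-A_\star\|\leq\sqrt\kappa\,\|\Omega^{-1}\|\|\Xi\|$. The two moment bounds used in \eqref{eq:bad} give $\E\|\widehat A-A_\star\|^2\leq C\kappa^2d/n$. For \eqref{eq:mainop}, apply \eqref{eq:optail} with $x=\log(8/\delta)$. On $\calE$ we have $\|\Omega^{-1}\|\leq2$, and the condition on $n$ ensures $\Prob(\calE^c)\leq\delta/2$. \hfill$\blacksquare$

\section{Proof of the Lower Bound}

When $A_\star=rU$, the even states carry no information about $U$, and they can explode in only one direction. We reveal the action of $U$ on that direction and show that the rest of $U$ remains hard to estimate. The backward representation used below is the one behind the inconsistency of least squares \citep{nielsen2008,phillips2013}.

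We may assume $r\neq1$ and that the estimator observes $Z_{1:2m}$, where now $m=\lceil n/2\rceil\leq n$. Put $a=\lfloor d/2\rfloor-1$ and $b=\lceil d/2\rceil-1$. Then $a+b=d-2$ and $ab\geq d^2/16\geq1$. Let $\mu$ be the conjugation-invariant law on symmetric orthogonal matrices with $a+1$ eigenvalues $+1$ and $b+1$ eigenvalues $-1$. It suffices to bound from below the average risk when $A_\star=rU$ and $U\sim\mu$.

\paragraph{The even states.} Since $U^2=I$, the vectors $V_j=Z_{2j}$ satisfy $V_j=r^2V_{j-1}+\xi_j$, with $\xi_j$ independent and $N(0,(1+r^2)I)$. So $V_{1:m}$ is independent of $U$. By Lemma~\ref{lem:bridge}, given $U$ and $V_{1:m}$, the odd states are independent with
\begin{equation}\label{eq:odd}
Z_{2j-1}\sim N\Big(\frac r{1+r^2}U(V_{j-1}+V_j),\ \frac1{1+r^2}I\Big).
\end{equation}
Let $v=V_m$. For $0\leq j\leq m$, put $\zeta_j=V_j$ if $r<1$, and
\[
\zeta_j=V_j-r^{-2(m-j)}v=-\sum_{i=j+1}^mr^{-2(i-j)}\xi_i\qquad\text{if }r>1.
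\]
In both cases $V_j-\zeta_j$ is a multiple of $v$, and summing a geometric series gives
\begin{equation}\label{eq:zeta}
\E\|\zeta_j\|^2\leq\frac{d(1+r^2)}{|r^4-1|}.
\end{equation}

\paragraph{A representation of the prior.} For $\theta\in\R^{b\times a}$ with $\|\theta\|\leq1$, consider the Halmos dilation
\[
\Phi(\theta)=\begin{bmatrix}(I-\theta^\T\theta)^{1/2}&\theta^\T\\ \theta&-(I-\theta\theta^\T)^{1/2}\end{bmatrix}.
\]
It is symmetric and orthogonal with trace $a-b$, and $\|\Phi(\theta)-\Phi(0)\|\leq\|\theta\|+\|\theta\|^2\leq2\|\theta\|$.

Given $V_{1:m}$, draw $U'\sim\mu$ and let $u_\pm$ be the unit vectors along $(I\pm U')v$. They are almost surely well defined and orthogonal, they satisfy $U'u_\pm=\pm u_\pm$, and their span contains $v$. Let the columns of $Q\in\R^{d\times(d-2)}$ be a uniformly random orthonormal basis of $\{u_+,u_-\}^\perp$, and set
\[
U_\theta=u_+u_+^\T-u_-u_-^\T+Q\,\Phi(\theta)\,Q^\T.
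\]
We claim that $U_\theta\sim\mu$ for each fixed $\theta$ and $V_{1:m}$. Let $\mathcal O$ be the group of orthogonal matrices fixing $v$, acting by conjugation. For $O\in\mathcal O$, the map $(U',Q)\mapsto(OU'O^\T,OQ)$ preserves the joint law and sends $U_\theta$ to $OU_\theta O^\T$. So $U'$ and $U_\theta$ both have $\mathcal O$-invariant laws. They also lie in the same $\mathcal O$-orbit, because they agree on $u_\pm$ and have the same eigenvalues, with multiplicity, on $\{u_+,u_-\}^\perp$. If $\bar g$ is the average over $\mathcal O$ of a bounded measurable function $g$, then $\E g(U_\theta)=\E\bar g(U_\theta)=\E\bar g(U')=\E g(U')$. This proves the claim.

We may therefore generate the pair $(U,Z_{1:2m})$ as follows. Draw $\mathcal D=(V_{1:m},U',Q)$. Independently, draw $\Theta$ from any law on $\{\|\theta\|\leq1\}$. Set $U=U_\Theta$, and draw the odd states from \eqref{eq:odd}.

\paragraph{Fano's inequality.} Let
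\[
\varepsilon^2=\min\Big\{1,\frac{|r^4-1|\,d}{128\,r^2n}\Big\},\qquad s^2=\frac{e^{-9}ab\,\varepsilon^2}{9d}.
\]
Let $\Theta$ have the law of $\varepsilon G/(3\sqrt d)$ conditioned on $\|G\|\leq3\sqrt d$, where $G\in\R^{b\times a}$ is standard Gaussian. Then $\|\Theta\|\leq\varepsilon$. Since $\E\|G\|\leq\sqrt{2d}$, the conditioning event has probability at least $1/2$. Markov's inequality and the first bound in \eqref{eq:laplace}, with $\lambda=e^9/2$, give $\Prob(\|G-M\|_F^2\leq e^{-9}ab)\leq e^{-4ab}$ for every fixed $M$. So $\Theta$ falls in any Frobenius ball of radius $s$ with probability at most $2e^{-4ab}\leq e^{-3ab}$.

Given $\mathcal D$, let $\sfQ_\theta$ be the law \eqref{eq:odd} of the odd states with $U=U_\theta$. We have $(U_\theta-U_0)v=0$ because $Q^\T v=0$. Together with $\|U_\Theta-U_0\|\leq2\varepsilon$ and \eqref{eq:zeta}, this gives
\[
\E\,\KL(\sfQ_\Theta\parallel\sfQ_0)=\frac{r^2}{2(1+r^2)}\sum_{j=1}^m\E\|(U_\Theta-U_0)(\zeta_{j-1}+\zeta_j)\|^2\leq\frac{8\varepsilon^2r^2md}{|r^4-1|}\leq\frac{d^2}{16}\leq ab.
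\]
Let $\widehat\Theta$ be the lower left $b\times a$ block of $Q^\T\widetilde AQ/r$, so that $\|\widetilde A-rU\|_F\geq r\|\widehat\Theta-\Theta\|_F$. Applying Lemma~\ref{lem:fano} conditionally on $\mathcal D$ and then averaging, we get
\[
\Prob(\|\widehat\Theta-\Theta\|_F\leq s)\leq\frac{ab+\log2}{3ab}\leq\frac23.
\]
The average risk is thus at least $r^2s^2/3\geq c\,r^2\varepsilon^2d$, which proves \eqref{eq:lower}.

\paragraph{The minimax rate.} Since $\|\cdot\|_F^2\leq d\|\cdot\|^2$, it suffices to prove the lower bound in \eqref{eq:minimax} for the Frobenius norm and the upper bound for the operator norm. If $R\notin(1/2,2)$, use \eqref{eq:lower} with $r=R$ and note that $|R^4-1|\geq\frac35(1+R^2)^2$. Otherwise use $r=1/2$. For the upper bound, the zero estimator has risk at most $R^2$. This is of the claimed order if $n<Cd$, or if the minimum in \eqref{eq:minimax} equals $R^2$. In the remaining case Theorem~\ref{thm:main} applies. \hfill$\blacksquare$

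\section{Maximum Likelihood in the Gramian Norm}\label{sec:mle}

We first show that \eqref{eq:old} fails as stated. Let $d=1$, $n\geq2$, $A_\star=a\geq1$ and $\scrA=\{0,a\}$. Consider the box on which $0<(-1)^tZ_t<1/(1+a)$ for all $1\leq t\leq n$. On it, $(Z_t-aZ_{t-1})^2>Z_t^2$ for $t\geq2$, so $\AML=0$. Also $|W_t|\leq1$ for all $t$, so the density of $Z_{1:n}$ is at least $5^{-n}$ there. Hence
\[
p:=\Prob(\AML=0)\geq(5(1+a))^{-n},\qquad I(\AML\parallel Z_{1:n})\leq p\log(e/p),
\]
the second bound being the usual one for binary entropy. For $a=1$, the left side of \eqref{eq:old} equals $p(n+1)/2$, while $I(\AML\parallel Z_{1:n})/n\leq4p$. For $a=6$, the left side is at least $(36/35)^n/n$, so even the weaker bound with $\log|\scrA|$ fails. The gap in the proof of \eqref{eq:old} is that the total variation lower bound of \citet{devroye2018} involves a minimum with $1$, which cannot be dropped.

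\begin{proof}[Proof of Theorem~\ref{thm:mle}\textnormal{(i)} and \textnormal{(ii)}]
For a fixed $A$, put $\Delta=A-A_\star$ and
\[
M_A=\sum_{t=1}^{n-1}W_{t+1}^\T\Delta Z_t,\qquad Q_A=\sum_{t=1}^{n-1}\|\Delta Z_t\|^2,\qquad\psi(A)=\frac q2\log\Big(1+\frac k4\|\Delta\|^2_{\bar\Gamma_k}\Big).
\]
The log-likelihood ratio of $A$ against $A_\star$ is $M_A-Q_A/2$. That of $(A+A_\star)/2$ is $M_A/2-Q_A/8$, so $\E e^{M_A/2-Q_A/8}=1$.

Split the times $1,\dots,qk$ into $q$ consecutive blocks of length $k$. Given the earlier states, the vectors $\Delta Z_t$ in a block are jointly Gaussian, and their joint covariance has trace $k\|\Delta\|^2_{\bar\Gamma_k}$. Applying \eqref{eq:laplace} block by block, from last to first, gives $\E e^{\psi(A)-Q_A/8}\leq1$. By Cauchy--Schwarz, the function
\[
f(A,Z_{1:n})=\tfrac12\big(M_A/2-Q_A/8\big)+\tfrac12\big(\psi(A)-Q_A/8\big)=\tfrac14(M_A-Q_A/2)+\tfrac12\psi(A)
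\]
satisfies $\E e^{f(A,Z_{1:n})}\leq1$. The log-likelihood ratio is nonnegative at the MLE, so $f(\AML,Z_{1:n})\geq\psi(\AML)/2\geq0$. Part (i) now follows from Lemma~\ref{lem:dv}.

For (ii), we have $\E e^{\psi(\AML)/2}\leq\sum_{A\in\scrA}\E e^{f(A,Z_{1:n})}\leq|\scrA|$. Since $q\geq4$, Jensen's inequality gives
\[
\frac k4\,\E\|\AML-A_\star\|^2_{\bar\Gamma_k}\leq|\scrA|^{4/q}-1\leq(e-1)\frac{4\log|\scrA|}q.
\]
Finally, $k(q+1)\geq n$ implies $kq\geq4n/5$, and $20(e-1)<35$.
\end{proof}

Part (iii) needs a growth bound for Gramians that does not depend on the Jordan basis. We derive it from the Cayley--Hamilton theorem, which \citet{tsiamis2023} use for a related purpose.

\begin{lemma}\label{lem:growth}
If $\rho(A_\star)\leq1$, then $\Gamma_{Jh}\preceq(2J)^{2d+1}\Gamma_{dh}$ for all positive integers $J$ and $h$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $B=A_\star^h$, and let $0\leq j<J$. Modulo the characteristic polynomial of $B$, the monomial $z^j$ equals its Newton interpolant $\sum_{i=0}^{d-1}\beta_i\prod_{l\leq i}(z-\lambda_l)$. The divided difference $\beta_i$ is a sum of $\binom ji$ monomials in the eigenvalues, so $|\beta_i|\leq J^i$. The coefficients of $\prod_{l\leq i}(z-\lambda_l)$ have absolute sum at most $2^i$. Hence $B^j=\sum_{i<d}\gamma_iB^i$ with $\sum_i|\gamma_i|\leq(2J)^d$. By Cauchy--Schwarz,
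\[
B^j\Gamma_h(B^j)^\T\preceq(2J)^{2d}\sum_{i<d}B^i\Gamma_h(B^i)^\T=(2J)^{2d}\,\Gamma_{dh}.
\]
Summing over $0\leq j<J$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}\textnormal{(iii)}]
Choose $\ell=201d$, $h=\lfloor(n-1)/((\ell+1)d)\rfloor\geq1$, $k=dh$ and $J=2(\ell+1)d$. Then $(\ell+1)k<n\leq Jh\leq4\ell k$. By Lemma~\ref{lem:growth}, $\Gamma_n\preceq K\Gamma_k$ with $K=(2J)^{2d+1}\leq(2d)^{Cd}$. Put
\[
\widetilde Z_t=\Gamma_k^{-1/2}Z_t,\qquad\Sigma=\sum_{t=1}^{n-1}\widetilde Z_t\widetilde Z_t^\T,\qquad\Psi=\sum_{t=1}^{n-1}W_{t+1}\widetilde Z_t^\T,\qquad D=(\AML-A_\star)\Gamma_k^{1/2}.
\]
At the MLE we have $Q_A\leq2M_A$, which reads $\tr(D\Sigma D^\T)\leq2\langle\Psi,D\rangle$. Thus $\|D\|_F\leq2\|\Psi\|_F/\lambda_{\min}(\Sigma)$.

The summands of $\Psi$ are martingale differences, so $\E\|\Psi\|_F^2=d\sum_{t<n}\tr(\Gamma_k^{-1}\Gamma_t)\leq d^2nK$. Each entry of $\Psi$ is a quadratic polynomial in Gaussian variables. By hypercontractivity, its $L^4$ norm is at most three times its $L^2$ norm. Minkowski's inequality then gives $(\E\|\Psi\|_F^4)^{1/2}\leq9d^2nK$.

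Fix $1\leq s\leq k$. Given $Z_s$, the sequence $(\widetilde Z_{s+jk})_{j\geq1}$ is an auto-regression with standard Gaussian noise and transition matrix $A'=\Gamma_k^{-1/2}A_\star^k\Gamma_k^{1/2}$. This matrix satisfies $I+A'(A')^\T=\Gamma_k^{-1/2}\Gamma_{2k}\Gamma_k^{-1/2}\preceq KI$. By Lemmas~\ref{lem:design} and~\ref{lem:wishart}(b), the matrix $\Sigma_s=\sum_{j=1}^\ell\widetilde Z_{s+jk}\widetilde Z_{s+jk}^\T$ satisfies $\E\lambda_{\min}(\Sigma_s)^{-4}\leq C(K/\ell)^4$. Since $\lambda_{\min}(\Sigma)\geq\sum_{s=1}^k\lambda_{\min}(\Sigma_s)$, convexity of $x\mapsto x^{-4}$ gives
\[
\E\lambda_{\min}(\Sigma)^{-4}\leq C\big(K/(k\ell)\big)^4\leq C(K/n)^4.
\]
By Cauchy--Schwarz, $\E\|D\|_F^2\leq Cd^2K^3/n$. Finally, $\bar\Gamma_n\preceq K\Gamma_k$ gives $\|\AML-A_\star\|^2_{\bar\Gamma_n}\leq K\|D\|_F^2$, and the claim follows.
\end{proof}

\end{document}
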